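\documentclass[authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\operatorname{Leb}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Optimism Can Make Learning Algorithms Perfectly Risk Averse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Haupt and Narayanan showed that $\eps$-Greedy abandons a risky action for a deterministic one of the same mean, and proposed a growing optimism bonus as a remedy. This note shows that a fixed amount of optimism has the opposite effect. Add $\beta/\sqrt n$ to the average payoff of an action tried $n$ times. For every $\beta>0$, if exploration vanishes slowly, the algorithm chooses the optimal action of least variance with probability tending to one. No action needs to be deterministic or symmetric. We determine the exponent at which riskier actions disappear, with matching upper and lower bounds. For exploration rates $(\log t)^{-p}$ we also find the critical $p$ of each bandit problem, above which any optimal action can capture the algorithm forever. With polynomially vanishing exploration, or none, the algorithm approaches perfect risk aversion as $\beta$ increases.
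\end{abstract}
\end{frontmatter}

\section{Introduction}
A lender or a recommendation platform learns only about the options it selects. An option that has been unlucky is selected less often, so its poor record is slow to be corrected. Noisy options have worse spells of bad luck. A learning algorithm can therefore treat two equally profitable groups of borrowers very differently, even if its designer cares only about expected profit.

\citet{hn} made this precise. They call an algorithm \emph{perfectly risk averse} if, among the actions of highest mean, it chooses the least risky with probability tending to one. They establish this for $\eps$-Greedy when one action is deterministic and the others are symmetric. Their simulations indicate that the preference is only partial once every optimal action is noisy. They also show that risk neutrality is restored by adding $\rho\sqrt{\log t/n}$, with $\rho$ large, to the estimate of an action that has been tried $n$ times by round $t$.

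We ask how far these two results can be improved. Can perfect risk aversion emerge without a deterministic action? And can the factor $\rho\sqrt{\log t}$ in the remedy be replaced by a constant $\beta$? The second question is natural because the bonus $\beta/\sqrt n$ is common in reinforcement learning \citep{sl,bellemare}.

One example answers both questions. Suppose that one lever pays uniformly on $[-1,1]$ and another uniformly on $[-1.01,1.01]$. Run $\eps$-Greedy with $\eps_t=1/\log t$ and the bonus $\beta/\sqrt n$. We prove that the first lever is pulled with probability tending to one, whatever the value of $\beta>0$. The algorithm stores only averages and counts, yet it ends up ranking actions by mean first and variance second. For the lender, an arbitrarily small difference in noise eventually excludes one group from almost all loans.

Theorem~\ref{thm:perfect} proves this for all sub-Gaussian bandit problems. Theorem~\ref{thm:rate} gives the rate: the expected share of an optimal action $b$ is
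\[
\eps_t^{\,\lambda(\beta/\sigma_b)-\lambda(\beta/\sigma_*)+o(1)}.
\]
Here $\sigma_b$ is its standard deviation, $\sigma_*$ is the least standard deviation of an optimal action, and $\lambda$ is a strictly decreasing function from the theory of Brownian motion. Theorem~\ref{thm:lock} shows that our condition on exploration is sharp. Theorem~\ref{thm:large} treats polynomial exploration rates and shows that raising $\beta$ drives the algorithm towards perfect risk aversion there too.

\subsection*{Related literature}
The closest work is \citet{hn}, from which we take the question and the notion of perfect risk aversion; see also \citet{hn26}. The persistence of bad estimates is known as the hot stove effect \citep{dm,denrell}. \citet{os} characterize learning rules that move towards safer actions, and \citet{sani} build a mean-variance objective into the algorithm. We know of no earlier proof of perfect risk aversion among noisy actions for a no-regret algorithm that uses only sample means and counts.

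A second literature studies ties under the Upper Confidence Bound (UCB) algorithm of \citet{auer}. \citet{kz} and \citet{khamaru} show that tied optimal actions receive equal shares. \citet{han} and \citet{cl} obtain this for bonus coefficients that grow faster than $\sqrt{\log\log t}$, the latter for two actions with possibly unequal variances. \citet{wcl} compute the bias of the sample means. These results concern diverging coefficients, for which variances do not affect the limiting shares. At the other extreme, \citet{zlw} show for Bernoulli rewards that greedy rules eventually stop switching between tied actions. In our main theorems exploration keeps giving every action new chances, and the variances determine the limit.

The function $\lambda$ is classical. It governs how long Brownian motion stays above a square-root boundary \citep{breiman,uchiyama,gp}. Our contribution is to show that it determines the algorithm's choices.

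\subsection*{Outline}
Section~\ref{sec:model} defines the algorithm and the function $\lambda$. Section~\ref{sec:main} proves perfect risk aversion and its rate. Section~\ref{sec:fast} considers exploration that vanishes faster. Section~\ref{sec:disc} gives a numerical example and discusses the assumptions. Two probability estimates are proved in the appendix.

\section{Model}\label{sec:model}
There is a finite set $A$ of $K\ge2$ actions. Action $a$ yields independent rewards from a sub-Gaussian distribution $F_a$ with mean $\mu_a$ and variance $\sigma_a^2\ge0$. An action is \emph{optimal} if its mean is maximal. The algorithm below is unaffected by a common shift of all rewards, so we take the maximal mean to be $0$.

Let $a_t$ be the action chosen in round $t$, and let $N_a(t)$ be the \emph{count} of $a$, the number of times it is chosen in the first $\lfloor t\rfloor$ rounds. Its \emph{share} is $N_a(t)/t$. We draw all rewards in advance. Write $S_a(n)$ for the sum of the first $n$ rewards of $a$, and $Z_a(n)=S_a(n)/\sqrt n$.

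\begin{definition}[\citealp{hn}]
An algorithm is \emph{perfectly risk averse} if $\P[a_t=a]\to1$ whenever every other action either has a lower mean than $a$ or is strictly dominated by $a$ in the sense of second-order stochastic dominance.
\end{definition}

Such an action $a$ is optimal and has strictly smaller variance than every other optimal action.

\begin{definition}[Constant-Bonus $\eps$-Greedy]
Fix $\beta>0$ and a sequence $\eps_t\in[0,1]$. The \emph{score} of action $a$ at count $n$ is
\[
I_a(n)=\frac{S_a(n)}n+\frac{\beta}{\sqrt n}=\frac{Z_a(n)+\beta}{\sqrt n},\qquad I_a(0)=\infty .
\]
In round $t$, with probability $\eps_t$ and independently of everything else, the algorithm \emph{explores} by drawing an action uniformly from $A$. Otherwise it \emph{exploits} by choosing any maximizer of $I_a(N_a(t-1))$.
\end{definition}

Let $M(t)$ be the number of exploration rounds up to $t$, and $M_a(t)$ the number of those in which $a$ is drawn. If $\eps_t\to0$ and $\sum_t\eps_t=\infty$, every score converges to the corresponding mean. Suboptimal actions are then exploited only finitely often, so their choice probabilities and shares vanish. Our main schedule is the \emph{logarithmic} one, $\eps_t=\min\{1,(\log t)^{-p}\}$ with $p>0$.

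For a standard Brownian motion $B$, the process $X(u)=e^{-u/2}B(e^u)$ is a stationary Ornstein--Uhlenbeck process.

\begin{definition}[Persistence exponent]
For $x\in\mathbb R$ and a standard normal $\xi$, let
\[
\lambda(x)=\inf\bigl\{\tfrac12\E[f'(\xi)^2] : f\in C_c^\infty(-x,\infty),\ \E[f(\xi)^2]=1\bigr\}.
\]
For an optimal action put $\lambda_a=\lambda(\beta/\sigma_a)$, with $\lambda_a=0$ if $\sigma_a=0$. Let $\lambda_*$ be the least $\lambda_a$ among optimal actions.
\end{definition}

Thus $\lambda(x)$ is the principal eigenvalue of $X$ killed at $-x$. We use the following standard facts \citep{uchiyama,gp}. The function $\lambda$ is positive, continuous and strictly decreasing, $\lambda(0)=\frac12$, and there is $c(x)>0$ such that
\begin{equation}\label{eq:persist}
c(x)e^{-\lambda(x)y}\le\P[X>-x\text{ on }[0,y]]\le e^{-\lambda(x)y}\qquad\text{for all }y\ge0 .
\end{equation}
Both bounds come from the eigenfunction expansion of the killed process. In particular $\lambda_a$ is strictly increasing in $\sigma_a$, and $\lambda_a<\frac12$.

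\section{Risk aversion under constant optimism}\label{sec:main}

\begin{theorem}[Perfect risk aversion]\label{thm:perfect}
Let $\beta>0$, and let the schedule be logarithmic with $p\lambda_*<1$. If an optimal action $a^*$ has strictly smaller variance than all other optimal actions, then $\P[a_t=a^*]\to1$. In particular, for $0<p\le2$, Constant-Bonus $\eps$-Greedy is perfectly risk averse for every $\beta>0$.
\end{theorem}

\begin{theorem}[Rate]\label{thm:rate}
Let $\beta>0$ and let $b$ be any optimal action.
\begin{enumerate}
\item[(i)] Under a logarithmic schedule with $p\lambda_*<1$,
\[
\E[N_b(t)]/t=\eps_t^{\,\lambda_b-\lambda_*+o(1)}\qquad\text{as }t\to\infty .
\]
\item[(ii)] Under a constant schedule $\eps_t=\eps$, the lower and upper limits of $\E[N_b(t)]/t$ as $t\to\infty$ are both $\eps^{\lambda_b-\lambda_*+o(1)}$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

The theorems allow any number of actions and any sub-Gaussian distributions. The distributions matter only through their means and variances. Section~\ref{sec:fast} shows that the condition $p\lambda_*<1$ cannot be relaxed beyond the boundary case.

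The intuition is as follows. The most used action has a score of size about $t^{-1/2}$. A rarely used action $b$ has about $\eps t$ observations, so its score is typically much larger in size, and only its sign matters. Whenever $Z_b$ falls below $-\beta$, the action must wait for exploration. To catch up, it needs $Z_b$ to stay above $-\beta$ while its count grows from $\eps t$ to $t$. By \eqref{eq:persist} this has probability about $\eps^{\lambda_b}$. Without a bonus the boundary is zero, and all noisy actions have the same exponent $\frac12$. A bonus lowers the boundary by more standard deviations for safer actions, and so separates the exponents. The last action to have caught up is then almost always the safest.

\subsection{How an action falls behind}
The approximation theorem of \citet{kmt} lets us construct, for each optimal $a$, a Brownian motion $B_a$ with
\begin{equation}\label{eq:kmt}
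\P\Bigl[\max_{j\le n}|S_a(j)-\sigma_aB_a(j)|>C\log n+z\Bigr]\le Ce^{-z/C}\qquad(n\ge1,\ z>0).
\end{equation}
We do this independently across actions and independently of exploration, and put $X_a(u)=e^{-u/2}B_a(e^u)$.

We measure both time and counts on a logarithmic scale. Let $\ell_u=p\log\lfloor u\rfloor$ for a logarithmic schedule and $\ell_u=\log(1/\eps)$ for a constant one. The exploration rate near round $e^u$ is then about $e^{-\ell_u}$. Let $w_u=\sqrt{\ell_u}$, which serves as a safety margin.

Throughout this section we consider only positions $u$ at which $\ell_u$ is sufficiently large and $u\ge\ell_u^2$. There, $w_u\le w_{u'}\le w_u+1$ for $u\le u'\le u+2\ell_u$. Constants $c,C>0$ depend only on the distributions, $\beta$ and $p$, and $o(1)$ refers to $\ell_u\to\infty$.

For an integer $k$ and $\ell=\ell_k$, let $G_k$ be the event that the following hold for every integer $n$ with $|\log n-k|\le3\ell$.
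\begin{enumerate}
\item[(G1)] For optimal $a$, $|Z_a(n)|\le\ell$, and $|Z_a(n)-\sigma_aX_a(u)|\le1/\ell$ whenever $|u-\log n|\le\ell^{-4}$.
\item[(G2)] For suboptimal $a$, $I_a(n)\le\mu_a/2$.
\item[(G3)] $M(n)\le2ne^{-\ell}$, and $M_a(n)\ge ne^{-\ell}/(2K)$ for all $a$.
\end{enumerate}
Lemma~\ref{lem:good} in the appendix shows that $\P[G_k^c]\le e^{-c\ell_k^2}$.

\begin{lemma}\label{lem:leader}
Suppose that $G_k$ holds, that $s$ is a round with $k-1\le\log s\le k+2\ell_k$, and that $N_a(s)\ge s/K$. Then $a$ is optimal. Moreover, in some round $s'\le s$ it was exploited at a count of at least $s/(2K)$.
\end{lemma}
\begin{proof}
Write $\ell=\ell_k$. Action $a$ has been chosen once at each count in $[s/(2K),s/K)$. There are more than $M(s)$ such counts by (G3), so one of these choices, say in round $s'$, was an exploitation. Since $s'-1\ge s/(2K)$, each optimal action then had a count between $se^{-\ell}/(4K^2)$ and $s$. By (G1) its score was at least $-\ell e^{-(k-3\ell)/2}=-o(1)$. By (G2), $a$ cannot be suboptimal.
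\end{proof}

We need three notions for an optimal action $a$. Each depends only on $X_a$.
\begin{itemize}
\item A real number $d$ is a \emph{dip} of $a$ if $\sigma_aX_a(d)\le-\beta-2/\ell_d$.
\item Action $a$ has a \emph{run} at the integer $k$ if $\sigma_aX_a>-\beta+1/\ell_k$ on $[k-\ell_k-w_k,\,k+w_k]$.
\item Action $a$ has a \emph{gap} at the integer $k$ if it has no dip in $[k+2,\,k+\ell_k-4w_k]$.
\end{itemize}
By \eqref{eq:persist} and the continuity of $\lambda$,
\begin{equation}\label{eq:probs}
\P[a\text{ has a run at }k]=e^{-(\lambda_a+o(1))\ell_k},\qquad
\P[a\text{ has a gap at }k]\le e^{-(\lambda_a+o(1))\ell_k}.
\end{equation}

The next lemma says that a dip stops an action that reaches it late, or that reaches it during a rival's run.

\begin{lemma}\label{lem:block}
Let $d$ be a dip of an optimal action $b$, write $\ell=\ell_d$ and $w=w_d$, and suppose that $G_{\lfloor d\rfloor}$ holds. Assume that either
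\begin{enumerate}
\item[(a)] $N_b(e^{d+w})\le e^d$, or
\item[(b)] $d$ is an integer and some optimal action $a$ has a run at $d$.
\end{enumerate}
Then
\begin{equation}\label{eq:block}
N_b(e^{d+\ell-w})\le e^{d+1}.
\end{equation}
\end{lemma}
\begin{proof}
There are at least $e^d\ell^{-4}-1$ integers $n$ with $d\le\log n\le d+\ell^{-4}$. By (G1), each has $Z_b(n)+\beta\le-1/\ell$, and hence
\begin{equation}\label{eq:low}
I_b(n)\le-e^{-d/2}/(2\ell).
\end{equation}
Suppose that \eqref{eq:block} fails. Then for each such $n$, action $b$ is chosen at count $n$ in some round $s$ with $e^d+1\le s\le e^{d+\ell-w}$. We claim that $s$ is an exploration round.

First let $s>e^{d+w}$. By Lemma~\ref{lem:leader}, an action with the largest count after round $s-1$ is optimal. By (G1) its score is at least $-\ell\sqrt{2K/s}\ge-\ell\sqrt{2K}\,e^{-(d+w)/2}$. This exceeds the bound in \eqref{eq:low}, because $e^{w/2}$ grows faster than any power of $\ell$. So $b$ does not have the highest score.

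Now let $s\le e^{d+w}$. This is impossible under (a). Under (b), (G3) gives $e^{d-\ell-w}\le N_a(s-1)\le e^{d+w}$. By (G1) the score of $a$ is positive, so again $b$ does not have the highest score.

The claim and (G3) give $e^d\ell^{-4}-1\le M(e^{d+\ell-w})\le2e^{d-w}$. This is false for large $\ell$.
\end{proof}

An action that is stopped at one dip reaches the next dip late, unless there is a gap between them.

\begin{lemma}\label{lem:chain}
Let the integer $k_0$ be a dip of an optimal action $b$, and let some optimal action have a run at $k_0$. Suppose that for every integer $k\in[k_0,U]$ the event $G_k$ holds and $b$ has no gap at $k$. Then
\[
N_b(e^u)\le e^{u-w_u}\qquad\text{for all }u\in[k_0+2w_{k_0},U].
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block}(b), $d_0=k_0$ satisfies \eqref{eq:block}. Suppose that a dip $d_i\in[k_0,U]$ satisfies \eqref{eq:block}, and write $\ell=\ell_{d_i}$ and $w=w_{d_i}$. There is no gap at $\lfloor d_i\rfloor$, so there is a dip $d_{i+1}\in[d_i+1,\,d_i+\ell-4w]$. Then $d_{i+1}+2w_{d_{i+1}}\le d_i+\ell-w$, which gives
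\[
N_b\bigl(\exp(d_{i+1}+2w_{d_{i+1}})\bigr)\le e^{d_i+1}\le e^{d_{i+1}}.
\]
If $d_{i+1}\le U$, Lemma~\ref{lem:block}(a) shows that $d_{i+1}$ satisfies \eqref{eq:block}, and we continue. For $u\in[d_i+2w_{d_i},\,d_{i+1}+2w_{d_{i+1}}]$ the display gives $N_b(e^u)\le e^{d_i+1}\le e^{u-2w+1}\le e^{u-w_u}$. These intervals cover the required range.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $U=\log t$, $\ell=\ell_U$ and $w=w_U$, so that $\eps_t=e^{-\ell+o(1)}$. In case (ii) take $U\ge e^\ell$; all estimates are uniform over such $t$. Fix $\eta\in(0,\frac12)$, with $p(\lambda_*+\eta)<1$ in case (i).

We look back over an interval $[U-L,U]$, where $L=e^{(\lambda_*\pm\eta)\ell}$ is specified below. In both cases $L=o(U)$, so $\ell-o(1)\le\ell_k\le\ell$ on this interval. Let $G$ be the intersection of the events $G_k$ over its integers. Then $\P[G^c]\le e^{-c\ell^2}$. Let $\Gamma$ consist of the integers $\lceil U-L\rceil+j\lceil2\ell\rceil$, $j\ge0$, that are at most $U-\ell$. Then $|\Gamma|=Le^{o(\ell)}$. Define
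\[
R_a(k)=\{\sigma_aX_a>-\beta+2/\ell\text{ on }[k-\ell-w,k+w]\}.
\]
For integers $k\in[U-L,U]$, this event implies that $a$ has a run at $k$. Its probability is $e^{-(\lambda_a+o(1))\ell}$.

\emph{Upper bound.} We may assume $\lambda_b>\lambda_*$, so $\sigma_b>0$. Let $a$ be an optimal action with $\lambda_a=\lambda_*$, and take $L=e^{(\lambda_*+\eta)\ell}$. By independence, the event
\[
R_a(k)\cap\{\sigma_bX_b(k)\le-\beta-1\}
\]
has probability $e^{-(\lambda_*+o(1))\ell}$. By Lemma~\ref{lem:mix} in the appendix, it occurs at some $k_0\in\Gamma$, except with probability at most $\exp(-e^{(\eta+o(1))\ell})$. By \eqref{eq:probs}, the probability that $b$ has a gap at an integer in $[U-L,U]$ is at most $Le^{-(\lambda_b+o(1))\ell}$. Hence the hypotheses of Lemma~\ref{lem:chain} hold outside an event of probability at most
\begin{equation}\label{eq:fail}
e^{-(\lambda_b-\lambda_*-\eta+o(1))\ell}.
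\end{equation}

Suppose that they hold. Let $D$ be the first dip of $b$ at or after $u_0=U-\ell+2w$. If $D+w\le U$, Lemma~\ref{lem:chain} at $u=D+w_D$ verifies condition (a) of Lemma~\ref{lem:block}. Since $D+\ell_D-w_D\ge U$, we get $N_b(t)\le e^{D+1}$. If $D+w>U$, then $N_b(t)\le t\le e^{D+w}$. In either case, for any fixed $\theta\in(0,\lambda_b)$,
\[
N_b(t)/t\le\min\{1,e^{D+w-U}\}\le e^{\theta(D-u_0)}e^{-\theta(\ell-3w)} .
\]
By \eqref{eq:persist}, $\P[D-u_0>y]\le e^{-(\lambda_b+o(1))y}$ uniformly in $y\ge0$, so $\E[e^{\theta(D-u_0)}]$ is bounded. Thus $\E[N_b(t)]/t$ is at most \eqref{eq:fail} plus $e^{-(\theta+o(1))\ell}$. Let $\theta\uparrow\lambda_b$ and $\eta\downarrow0$.

\emph{Lower bound when $\lambda_*>0$.} Take $\eta<\lambda_*$ and $L=e^{(\lambda_*-\eta)\ell}$. By Lemma~\ref{lem:mix}, $R_b(k)$ occurs for some $k\in\Gamma$ with probability at least
\[
1-\exp\bigl(-\tfrac14|\Gamma|\,\P[R_b(k)]\bigr)=e^{-(\lambda_b-\lambda_*+\eta+o(1))\ell}.
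\]
Condition on such a path $X_b$, and let $k_0$ be the first such $k$. The other optimal actions have positive variances, and their processes are independent of $X_b$. With conditional probability at least $c$, they all have a dip at $k_0$. The conditional probability that one of them has a gap at an integer in $[U-L,U]$ is at most $KLe^{-(\lambda_*+o(1))\ell}=o(1)$.

Subtract $\P[G^c]$, which is of smaller order. With probability at least $e^{-(\lambda_b-\lambda_*+\eta+o(1))\ell}$, Lemma~\ref{lem:chain} now applies to every other optimal action and bounds its share by $e^{-w}$. Lemma~\ref{lem:leader} then forces $N_b(t)\ge t/K$. Let $\eta\downarrow0$.

\emph{Lower bound when $\lambda_*=0$.} Let $k=\lfloor U\rfloor$. The event $R_b(k)\cap G_k$ has probability $e^{-(\lambda_b+o(1))\ell}$. On this event, Lemma~\ref{lem:leader} gives a round $s'\le t$ in which an optimal action is exploited at a count of at least $t/(2K)$. Its score is at most $(\ell+\beta)\sqrt{2K/t}$. By (G3), the count of $b$ at that moment lies in $[te^{-\ell}/(4K^2),t]$. By (G1), the score of $b$ is at least $1/(\ell\sqrt{N_b(t)})$. Comparing the two scores gives $N_b(t)\ge ct\ell^{-4}=te^{-o(\ell)}$.
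\end{proof}

Theorem~\ref{thm:rate} controls time averages. Theorem~\ref{thm:perfect} concerns a single round and needs one more step.

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
By Theorem~\ref{thm:rate}, $\E[N_{a^*}(t)]/t\to1$. Fix an optimal $b\ne a^*$. It suffices to show that, with probability tending to one, $b$ does not have the highest score after round $t$. Put $\ell=\ell_{\log t}$, $m=t\eps_t/K$ and $s_0=\lceil t\eps_t^2\rceil=o(m)$. Note that $\eps_s/\eps_t\to1$ uniformly for $s\in[s_0,2t]$.

Apply Theorem~\ref{thm:rate} and Markov's inequality at the $O(\ell)$ powers of two in $[s_0,2t]$. For some $\kappa>0$, with probability tending to one, every optimal $a\neq a^*$ has $N_a(s)\le s\eps_t^\kappa$ for all $s\in[s_0,t]$. The $O(\ell)$ events $G_k$ covering this range also hold with probability tending to one. By Lemma~\ref{lem:leader}, $a^*$ then has the largest count after each round $s\in[s_0,t]$. Its score is at most $C\ell/\sqrt s$ in absolute value.

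Fix $\delta\in(0,\frac12)$. Since $\delta\eps_t^{-\kappa/2}>C\ell$ for large $t$, the following hold after each such round.
\begin{enumerate}
\item[(A)] If $Z_b(N_b(s))+\beta\le-\delta$, then $b$ does not have the highest score.
\item[(B)] If $Z_b(N_b(s))+\beta\ge\delta$, then $a^*$ does not have the highest score.
\end{enumerate}
The expected number of exploration rounds in $(s_0,t]$ in which $a^*$ does not have the highest score is at most
\[
\sum_{s_0<s\le t}\frac{\eps_s}{1-\eps_s}\P[a_s\ne a^*]=o(m).
\]
Also $M_b(t)/m\to1$ in probability. By (A), after round $s_0$ only exploration can choose $b$ at a count with $Z_b+\beta\le-\delta$. By (B) and the last display, all but a vanishing fraction of the explorations of $b$ occur at counts with $Z_b+\beta<\delta$. So, with probability tending to one,
\begin{equation}\label{eq:clock}
\begin{aligned}
\#\{1\le n<N_b(t):Z_b(n)+\beta\le-\delta\}&\le(1+\delta)m,\\
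\#\{1\le n<N_b(t):Z_b(n)+\beta<\delta\}&\ge(1-\delta)m .
\end{aligned}
\end{equation}

We use \eqref{eq:clock} to locate $N_b(t)$. Let $Y(y)=\beta+\sigma_bX_b(\log(my))$ for $y>0$. Its law does not depend on $m$. Let $O(y)=\Leb\{y'\le y:Y(y')<0\}$, which tends to infinity by ergodicity, and let $\tau_v=\inf\{y:O(y)>v\}$. The measure $dO$ is carried by $\{Y<0\}$, so $Y(\tau_v)<0$ for almost every $v$. By scale invariance, $\P[Y(\tau_v)<0]$ does not depend on $v>0$. Hence $Y(\tau_1)<0$ almost surely.

Let $H_\delta$ be the event that there are $\frac12\le y_1<y_2\le1/\delta$ with $Y\le-2\delta$ on $[y_1,y_2]$ and
\[
\Leb\{y\le y_1:Y(y)<2\delta\}<1-2\delta,\qquad
\Leb\{y\le y_2:Y(y)\le-2\delta\}>1+2\delta .
\]
The probability of $H_\delta$ does not depend on $t$. It tends to one as $\delta\to0$: take a small interval around $\tau_1\ge1$, and use that $Y$ is continuous and $\Leb\{Y=0\}=0$.

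By (G1), $|Z_b(n)+\beta-Y(y)|\le1/\ell$ whenever $|n-my|\le1$ and $\delta/2\le y\le1/\delta$. For large $t$, on $H_\delta$, the second line of \eqref{eq:clock} therefore rules out $N_b(t)<my_1$, and the first rules out $N_b(t)>my_2$. Hence $Z_b(N_b(t))+\beta\le-\delta$, and (A) applies. Let $t\to\infty$ and then $\delta\to0$.

The last statement of the theorem follows from $\lambda_*<\frac12$.
\end{proof}

\section{Reducing exploration}\label{sec:fast}
The argument above needs the safest action to get repeated chances to catch up. We now show what happens when it does not get them.

\subsection{A limit to perfect risk aversion}

\begin{theorem}[Lock-in]\label{thm:lock}
Let $\beta>0$, and let the schedule be logarithmic with $p\lambda_*>1$. Then every optimal action $b$ satisfies $\P[N_b(t)/t\to1]>0$.
\end{theorem}

The critical exponent of a given bandit problem is therefore $p=1/\lambda(\beta/\sigma_*)$.

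\begin{proof}
All optimal actions have positive variance, since $\lambda_*>0$. By \eqref{eq:probs}, each has a gap at $k$ with probability at most $k^{-p\lambda_*+o(1)}$, and this is summable. So for all large $k_0$, with probability at least a constant $c$, every optimal action other than $b$ has a dip at $k_0$ and no gap at any $k\ge k_0$. Independently, $b$ has a run at $k_0$ with probability $k_0^{-p\lambda_b+o(1)}$. By Lemma~\ref{lem:good}, $\sum_{k\ge k_0}\P[G_k^c]$ decays faster than any power of $k_0$.

For large $k_0$, these events and all $G_k$ with $k\ge k_0$ therefore hold together with positive probability. Lemma~\ref{lem:chain} then shows that the shares of the other optimal actions tend to zero. The shares of suboptimal actions tend to zero almost surely.
\end{proof}

\begin{corollary}
For every $\beta>0$, Constant-Bonus $\eps$-Greedy with a logarithmic schedule is perfectly risk averse if and only if $p\le2$.
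\end{corollary}
\begin{proof}
Theorem~\ref{thm:perfect} gives sufficiency. For $p>2$, apply Theorem~\ref{thm:lock} to the distributions $N(0,\sigma^2)$ and $N(0,4\sigma^2)$, with $\sigma$ so large that $p\lambda(\beta/\sigma)>1$.
\end{proof}

\subsection{Raising the bonus}
A designer might hope to approach risk neutrality by combining a fast schedule with a large bonus. The long-run shares approach the opposite extreme.

\begin{theorem}[Large bonuses]\label{thm:large}
Fix a schedule with $\eps_t=O(t^{-\gamma})$ for some $\gamma\in(0,1)$. Suppose that an optimal action $a^*$ has strictly smaller variance than all other optimal actions. Then
\[
\lim_{\beta\to\infty}\P\bigl[N_{a^*}(t)/t\to1\text{ as }t\to\infty\bigr]=1 .
\]
\end{theorem}

The theorem covers $\eps_t=1/t$. It also covers $\eps_t=0$, which is UCB with a constant coefficient. The reason is that, for large $\beta$, riskier actions meet their first dip long before $a^*$ does, and they never recover.

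\begin{proof}
Put $g=\gamma/10$. Choose $\bar\sigma>\sigma_{a^*}$ smaller than the standard deviation of every other optimal action. Let $h=\exp(\beta^2/(2\bar\sigma^2))$ and $x_i=(1+2g)^ih$. Each of the following has probability tending to one as $\beta\to\infty$.
\begin{enumerate}
\item[(H1)] For all $n\ge e^{h/2}$ and optimal $a$, $M(n)\le n^{1-5g}$ and $|Z_a(n)|\le\log n$. Also $|Z_a(n)-\sigma_aX_a(u)|\le1$ whenever $u\ge h$ and $u\le\log n\le u+1/u$.
\item[(H2)] For each suboptimal $a$, $I_{a^*}(n)>\mu_a/2$ for all $n$, and $I_a(n)\le\mu_a/2$ for all $n\ge16\beta^2/\mu_a^2$.
\item[(H3)] $I_{a^*}(n)>0$ for all $n\le e^{2h}$.
\item[(H4)] For each optimal $b\ne a^*$ and each $i\ge0$, there is $d_i\in[x_i,(1+g)x_i]$ with $\sigma_bX_b(d_i)\le-\beta-2$.
\end{enumerate}
The inequalities in (H1) do not involve $\beta$. Almost surely they hold for all large $n$ and $u$, by \eqref{eq:kmt}, Chernoff and Gaussian tail bounds, and the Borel--Cantelli lemma. The strong law gives (H2).

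For (H3), a sub-Gaussian union bound handles $n\le\beta$. For all $n>\beta$ simultaneously, $|Z_{a^*}(n)-\sigma_{a^*}X_{a^*}(\log n)|\le1$ with probability tending to one. Borell's inequality gives $\P[\min_{[0,1]}X\le-x]\le e^{-(1+o(1))x^2/2}$ as $x\to\infty$. Since $\sigma_{a^*}<\bar\sigma$, a union bound over $\lceil2h\rceil$ unit intervals gives (H3).

For (H4), any $f$ that vanishes on $(-\infty,-x]$ satisfies
\[
\P[\xi\le-x]\,\E[f(\xi)^2]\le\operatorname{var}f(\xi)\le\E[f'(\xi)^2],
\]
by the Cauchy--Schwarz and Gaussian Poincar\'e inequalities. Thus $\lambda(x)\ge\frac12\P[\xi\le-x]$. Since $\sigma_b>\bar\sigma$, the number $\lambda'=\lambda((\beta+2)/\sigma_b)$ satisfies $\lambda'h\to\infty$. By \eqref{eq:persist}, (H4) fails for $b$ with probability at most $\sum_ie^{-\lambda'gx_i}\to0$.

Assume (H1)--(H4), with $\beta$ large. By (H2), each suboptimal action has $N_a(s)\le16\beta^2/\mu_a^2+1+M(s)$. Hence its share vanishes, and before every round $s>e^h$ an action with the largest count is optimal. The highest score in such a round is at least $-(\log s)\sqrt{2K/s}$.

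Fix an optimal $b\neq a^*$. Since $g<\frac1{10}$, we have $d_i+1\le d_{i+1}$ and $(1+g)d_{i+1}\le(1+5g)d_i$. We show by induction that
\begin{equation}\label{eq:ind}
N_b(e^{(1+5g)d_i})\le e^{d_i+1}.
\end{equation}
Write $d=d_i$. There are at least $e^d/d-1$ counts $n$ with $d\le\log n\le d+1/d$, and each has $I_b(n)\le-e^{-(d+1)/2}$. Action $b$ is never exploited at such a count:
\begin{itemize}
\item In rounds $s>e^{(1+g)d}$, the highest score exceeds $-e^{-(d+1)/2}$.
\item In earlier rounds, if $i=0$, the score of $a^*$ is positive by (H3).
\item In earlier rounds, if $i>0$, the induction hypothesis gives $N_b(e^{(1+g)d})\le e^d$, so $b$ is not chosen at such a count at all.
\end{itemize}
If \eqref{eq:ind} failed, we would thus have $e^d/d-1\le M(e^{(1+5g)d})\le e^{(1-25g^2)d}$. This is false for large $h$, which proves \eqref{eq:ind}.

For $(1+g)d_i\le\log t\le(1+g)d_{i+1}$ we conclude that $N_b(t)\le e^{d_i+1}\le e\,t^{1/(1+g)}$. So the share of $b$ vanishes.
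\end{proof}

\section{Examples and discussion}\label{sec:disc}

\paragraph{On the rate in Theorem~\ref{thm:rate}} Take the distributions $U[-\frac12,\frac12]$ and $U[-1,1]$, which appear in the simulations of \citet{hn}, and let $\beta=1/\sqrt3$. The bonus coefficient equals two standard deviations of the first action and one of the second. Numerically, $\lambda(2)\approx0.0486$ and $\lambda(1)\approx0.1941$ \citep{finch}. The exponent of the riskier action's share is about $0.145$, and the critical $p$ is about $20.6$. Convergence under logarithmic schedules is slow, and the lower bound shows that this is a property of the algorithm.

\paragraph{On the role of the bonus} If no optimal action is deterministic, the proof of Theorem~\ref{thm:rate} also applies to $\beta=0$. All $\lambda_a$ then equal $\frac12$, and the exponent is zero. The power-law exclusion of riskier actions is therefore caused by the bonus. The coefficient used by Haupt and Narayanan grows with $t$, so there is no conflict with their risk-neutrality theorem. Theorems~\ref{thm:perfect} and~\ref{thm:large} show that no constant can replace it.

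\paragraph{On bonuses adjusted for risk} The proofs of Theorems~\ref{thm:perfect}--\ref{thm:lock} are unchanged if each action has its own coefficient $\beta_a>0$ and we put $\lambda_a=\lambda(\beta_a/\sigma_a)$. When $p\lambda_*<1$, the algorithm selects the optimal action with the largest ratio $\beta_a/\sigma_a$, if that action is unique. A designer who compensates noisy actions with larger constant bonuses must therefore get the ratios exactly equal. With two tied actions, any error excludes one of them in the limit.

\paragraph{On what remains open} We have not treated the boundary case $p\lambda_*=1$, and Theorem~\ref{thm:rate} determines the exponent but not the prefactor. Theorem~\ref{thm:large} concerns long-run shares, and its proof gives no useful bound on the time needed to reach them.

\appendix
\section{Probability estimates}

\begin{lemma}\label{lem:good}
Under a logarithmic or constant schedule, if $\ell=\ell_k$ is sufficiently large and $k\ge\ell^2$, then $\P[G_k^c]\le e^{-c\ell^2}$.
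\end{lemma}
\begin{proof}
All counts $n$ below satisfy $|\log n-k|\le3\ell$. Apply \eqref{eq:kmt} up to $e^{k+3\ell}$ with $z=\ell^2$. Outside an event of probability $Ce^{-\ell^2/C}$,
\[
|Z_a(n)-\sigma_aX_a(\log n)|\le\bigl(C(k+3\ell)+\ell^2\bigr)e^{-(k-3\ell)/2}\le1/(2\ell).
\]
Cover $[k-3\ell-1,k+3\ell+1]$ by $O(\ell^5)$ consecutive intervals of length $\ell^{-4}$. On each interval, $X_a$ has unit variance and its increments have standard deviation at most $\ell^{-2}$. By Gaussian maximal inequalities, the probability that $|\sigma_aX_a|$ exceeds $\ell/2$ there, or that $\sigma_aX_a$ oscillates by more than $1/(4\ell)$, is at most $Ce^{-c\ell^2}$. A union bound gives (G1).

For suboptimal $a$ we have $\beta/\sqrt n\le|\mu_a|/4$, so (G2) fails at $n$ with probability at most $e^{-cn}$. For (G3), $M_a(n)$ and $M(n)$ are sums of independent indicators, and $K\E[M_a(n)]=\E[M(n)]=(1+o(1))ne^{-\ell}$. Since $ne^{-\ell}\ge\sqrt n$, Chernoff's bound shows that (G3) fails at $n$ with probability at most $Ce^{-c\sqrt n}$. Summing these two bounds over $n\ge e^{k-3\ell}$ completes the proof.
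\end{proof}

The last lemma is the standard spectral bound on hitting probabilities, which goes back to \citet{aks} for walks on expanders.

\begin{lemma}\label{lem:mix}
Let $\mathbf X$ be a vector of independent copies of $X$. Let $R$ be an event of probability $q$ that is determined by $\mathbf X$ on $[0,y]$, and let $R_j$ be its shift by $j(y+1)$. Then the probability that none of $R_0,\dots,R_{J-1}$ occurs is at most $e^{-qJ/4}$.
\end{lemma}
\begin{proof}
Work in $L^2$ of the stationary Gaussian law. Let $P$ be the transition operator over one unit of time. It preserves constants and integrals, and it contracts functions of mean zero by the factor $e^{-1/2}$. Put $Qf(z)=\E[\mathbf 1_{R^c}f(\mathbf X(y))\mid\mathbf X(0)=z]$. Jensen's inequality gives $\|Qf\|\le\|f\|$, and Cauchy--Schwarz gives $\langle1,Qf\rangle^2\le(1-q)\|f\|^2$. Hence
\[
\|PQf\|^2\le e^{-1}\|Qf\|^2+(1-e^{-1})\langle1,Qf\rangle^2\le(1-q/2)\|f\|^2 .
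\]
By the Markov property, the probability in question equals $\langle1,(PQ)^J1\rangle\le(1-q/2)^{J/2}\le e^{-qJ/4}$.
\end{proof}
\end{document}
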